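\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\M{\mathcal{M}}
\newcommand\T{\mathcal{T}}
\newcommand\R{\mathbb{R}}
\newcommand\dt{\Delta t}
\newcommand\Ret{\mathrm{Ret}}
\newcommand\Orth{\mathrm{Orth}}

\begin{document}

\title[A short convergence proof for constrained saddle dynamics]{A short convergence proof for the discrete constrained saddle dynamics with and without momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the local convergence results of Du and Shi for the discrete constrained saddle dynamics and their momentum variants. The argument takes place in the ambient Euclidean space and rests on Taylor's formula and two algebraic identities. An energy identity provides an explicit norm in which the position and the momentum contract, and an anticommutation relation shows that renormalizing the reflection operator has only a second-order effect. Exact eigenvectors, inexact eigenvectors and the one-step eigenvector update are all covered. For the one-step update, the proof also doubles the range of step sizes and gives the same rate bound as for exact eigenvectors, from the first iteration on.
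\end{abstract}

\maketitle

\section{Introduction}

Transitions between the stable states of a physical or chemical system are governed by the saddle points of its energy. A nondegenerate critical point has index $k$ when the Hessian there has $k$ negative eigenvalues. Surface-walking methods, such as the dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ} and the high-index saddle dynamics \cite{YZZ}, make such a point attracting by reflecting the gradient in the unstable directions. In Euclidean space, the discrete saddle dynamics were analyzed in \cite{LZCZ}, and their acceleration by Polyak's heavy ball \cite{Polyak} in \cite{LZZ}.

When the variables obey equality constraints, the corresponding method is the constrained saddle dynamics (CSD) \cite{ZD,YHZ,LXY}. Du and Shi \cite{DS} introduced a momentum variant (MCSD) and proved that both discrete schemes converge locally. Let the absolute eigenvalues of the Riemannian Hessian lie in $[\mu,L]$, let $\kappa=L/\mu$, and let $\dt$ be the step size. Their main result has three parts. First, the discrete CSD converge linearly for $\dt\le 1/L$ if the unstable projector is exact or has an error $\theta<\mu/(2L)$ \cite[Propositions 4.6 and 4.7]{DS}. Second, with exact eigenvectors and Polyak's parameters, the discrete MCSD converge at the rate $1-1/(1+\sqrt\kappa)$ \cite[Proposition 4.12]{DS}. Third, for $\dt<1/(2L)$, both schemes are locally contractive when the eigensolver is replaced by one Euler step \cite[Propositions 5.3 and 5.5]{DS}. The closest other works are those of Hu and Grazioli \cite{HG}, who prove local linear convergence of a coupled scheme without momentum through the geometry of the Grassmann bundle, and of Shi, Zhang, Zheng and Zhu \cite{SZZZ}, who analyze the unconstrained continuous-time dynamics without Jacobians.

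In this paper we derive all three parts from three short lemmas. The first writes the iteration as a perturbed linear recursion in the ambient space, so that no scheme has to be transferred to local coordinates. The second exhibits a norm in which that recursion contracts, for every stable choice of parameters. It takes the place of the characteristic roots, Gelfand's formula, the convolution estimate and the Jury criterion in \cite{DS}. The third bounds the error of the reflection after one Euler step by squaring the updated matrix. It takes the place of the inequalities of von Neumann and Weyl, the differential of the nearest-point projection and the diagonalization of the Jacobian. Apart from these lemmas we use only calculus and the spectral theory of symmetric matrices.

Several ingredients are known. The observation that an error in the reflection reaches the position only after multiplication by the small gradient underlies the triangular Jacobian of \cite{DS}. A joint estimate of position and subspace errors, with a position rate independent of the subspace rate, appears in continuous time in \cite{SZZZ}. Our norm is a rescaled form of the classical energy of the leapfrog scheme, and Orvieto \cite{Orv1,Orv2} has used energies of this kind for the heavy ball. The anticommutation relation describes tangent vectors in the involution model of the Grassmannian \cite{LLY}, as also noted in \cite{DS}, and the squaring is the computation behind the polar retraction \cite[Section 4.1]{AMS}. Our contribution is to combine them into a direct proof.

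Section \ref{sec:setting} describes the schemes. Section \ref{sec:exact} proves the first two parts of the result (Propositions \ref{prop:csd} and \ref{prop:mcsd}), and Section \ref{sec:onestep} proves the third (Proposition \ref{prop:onestep}). For completeness, Section \ref{sec:flow} treats the companion statement of \cite{DS} on the continuous-time dynamics, which the discrete theory does not use. Section \ref{sec:end} concludes.

\section{Saddle points on manifolds and the discrete schemes}\label{sec:setting}

Let $f:\R^d\to\R$ and $\mathbf C=(c_1,\dots,c_m)^\top:\R^d\to\R^m$ be smooth, and let $G=(\nabla c_1,\dots,\nabla c_m)$ have full column rank on $\M=\{x:\mathbf C(x)=0\}$. The Euclidean case $m=0$ is allowed. The projector onto $T_x\M$, the Riemannian gradient and the Riemannian Hessian are
\begin{equation}\label{eq:PgH}
P=I-G(G^\top G)^{-1}G^\top,\qquad g=P\nabla f,\qquad H=Pg'P,
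\end{equation}
where $g'$ is the Jacobian matrix of $g$. As in this formula for $H$, we identify a linear map on $T_x\M$ with the $d\times d$ matrix that extends it by zero on the normal space. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The following assumption is in force through Section \ref{sec:onestep}. In \cite{DS} the eigenvalue bounds are imposed on a whole neighborhood of $x^*$.

\begin{assumption}[Nondegenerate saddle]\label{ass}
The point $x^*\in\M$ satisfies $g(x^*)=0$. On $T_{x^*}\M$, the Hessian $H(x^*)$ has $k$ eigenvalues in $[-L,-\mu]$ and all the others in $[\mu,L]$, where $0<\mu\le L$.
\end{assumption}

A \emph{$k$-reflection at $x$} is a matrix $R=P(x)-2\sum_{i=1}^kv_iv_i^\top$ with orthonormal $v_i\in T_x\M$. It is symmetric and satisfies $R^2=P(x)$. For $x\in\M$ near $x^*$, the Hessian is invertible on $T_x\M$ and has $k$ negative eigenvalues. The reflection built from the corresponding eigenvectors is its matrix sign (cf.\ \cite[Chapter 5]{Higham}),
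\begin{equation}\label{eq:sign}
R(x)=H(x)\bigl(H(x)^2+I-P(x)\bigr)^{-1/2}.
\end{equation}
This is smooth in $x$, because $X^{-1/2}$ is locally given by a binomial series on positive definite matrices. We write $P^*,H^*,R^*$ for the values at $x^*$.

Fix a smooth retraction: $\Ret_x(s)\in\M$ is defined for small $s\in T_x\M$, equals $x$ at $s=0$, and has the identity as its derivative there. Fix also linear isometries $\T_{x,s}:T_x\M\to T_{\Ret_x(s)}\M$, smooth in $(x,s)$, with $\T_{x,0}=P(x)$. Parallel transport, the choice of \cite{DS}, is an example. For $\dt>0$, $\gamma\ge0$, $x_0\in\M$ and $r_0\in T_{x_0}\M$, the discrete MCSD are
\begin{equation}\label{eq:scheme}
s_n=\gamma r_n-\dt\,R_n\,g(x_n),\qquad x_{n+1}=\Ret_{x_n}(s_n),\qquad r_{n+1}=\T_ns_n,
\end{equation}
where $\T_n=\T_{x_n,s_n}$ and $R_n$ is an operator on $T_{x_n}\M$ that approximates $R(x_n)$. The discrete CSD are the case $\gamma=0$.

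Constants in $O(\cdot)$ may depend on the problem and on the parameters, but never on $n$ or on the iterates. For $x=x^*+e\in\M$ near $x^*$ and small $s\in T_x\M$, we have
\begin{align}
\Ret_x(s)&=x+s+O(\|s\|^2), & \T_{x,s}&=P(x)+O(\|s\|),\label{eq:taylor1}\\
(I-P^*)e&=O(\|e\|^2), & g(x)&=H^*e+O(\|e\|^2).\label{eq:taylor2}
\end{align}
The first line is Taylor's formula. For the second, the inverse function theorem gives $x=\Ret_{x^*}(u)$ with $u\in T_{x^*}\M$ and $u=O(\|e\|)$, so that $e=u+O(\|e\|^2)$. Differentiating $g=Pg$ at the zero $x^*$ of $g$ gives $g'(x^*)=P^*g'(x^*)$, and hence $g'(x^*)u=H^*u$.

The matrix $R^*H^*=H^*R^*$ is the absolute value of $H^*$, and it vanishes on the normal space. Since the error is tangent to first order, we are free to give the normal directions any convenient eigenvalue. We therefore work on all of $\R^d$ with the symmetric matrix
\begin{equation}\label{eq:K}
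K=R^*H^*+\mu(I-P^*),\qquad \mu I\preceq K\preceq LI.
\end{equation}

\section{Local convergence with exact or inexact eigenvectors}\label{sec:exact}

\subsection{The scheme without momentum}
We measure the errors by
\[
e_n=x_n-x^*,\qquad z_n=(e_n,\,e_n-r_n)\in\R^{2d},\qquad D_n=R_n-R^*,
\]
so that $\|z_n\|$ is comparable to $\|e_n\|+\|r_n\|$. Define
\[
B=(1+\gamma)I-\dt K,\qquad A(a,b)=(Ba-\gamma b,\;a)\quad\text{for } a,b\in\R^d.
\]
The first lemma holds for every $\gamma\ge0$ and serves all three propositions.

\begin{lemma}[Iteration in the ambient space]\label{lem:step}
If $z_n$ is small and $\|R_n\|\le2$, then $s_n=O(\|z_n\|)$ and
\[
\|z_{n+1}-Az_n\|\le \dt\,L\,\|D_n\|\,\|e_n\|+O(\|z_n\|^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor2} and \eqref{eq:K},
\[
s_n=\gamma r_n-\dt Ke_n-\dt D_nH^*e_n+O(\|e_n\|^2)=O(\|z_n\|).
\]
By \eqref{eq:taylor1}, $e_{n+1}=e_n+s_n$ and $r_{n+1}=s_n$ up to $O(\|z_n\|^2)$. Up to the same error, $z_{n+1}$ therefore equals $(e_n+s_n,e_n)$, which equals $Az_n-(\dt D_nH^*e_n,0)$. Finally, $\|H^*\|\le L$.
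\end{proof}

\begin{proposition}[Convergence of the discrete CSD]\label{prop:csd}
Let $\gamma=0$, let $\|R_n-R(x_n)\|\le2\theta$ at every step, and let
\[
q_0:=\max\{|1-\dt\mu|,\,|1-\dt L|\}+2\theta\dt L<q<1 .
\]
If $x_0$ is close enough to $x^*$, then $\|e_{n+1}\|\le q\|e_n\|$ for all $n$. In particular, this applies when $\dt\le1/L$ and $0\le\theta<\mu/(2L)$, with $q_0=1-\dt(\mu-2\theta L)$.
\end{proposition}

\begin{proof}
The inequality $q_0<1$ forces $2\theta<1$, so $\|R_n\|\le2$. By \eqref{eq:sign}, $\|D_n\|\le2\theta+O(\|e_n\|)$. Since $x_{n+1}$ does not depend on $r_n$, we may apply Lemma \ref{lem:step} with $r_n=0$. Its first component gives $\|e_{n+1}\|\le(q_0+O(\|e_n\|))\|e_n\|$. The factor is at most $q$ on a small ball around $x^*$, and the claim follows by induction.
\end{proof}

Here $\theta$ is the error of the unstable projector $\frac12(P(x_n)-R_n)$, as in \cite{DS}, and $\theta=0$ is the case of exact eigenvectors.

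\subsection{The scheme with momentum}
We call a rate $q\in(0,1)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma<q^2\qquad\text{and}\qquad
\beta:=\max_{\lambda\in[\mu,L]}|1+\gamma-\dt\lambda|<q+\frac{\gamma}{q}.
\end{equation}
This open condition describes the known parameter region of the heavy ball on quadratics; see \cite[Section 2]{GTD}. Letting $q\uparrow1$ shows that admissible rates exist whenever
\begin{equation}\label{eq:stable}
0\le\gamma<1,\qquad 0<\dt L<2(1+\gamma).
\end{equation}

\begin{lemma}[Energy identity]\label{lem:energy}
If $p$ is admissible, then
\[
N(a,b)^2=(p^2+\gamma)\bigl(\|a\|^2+p^2\|b\|^2\bigr)-2p^2\langle Ba,b\rangle
\]
defines a norm $N$ on $\R^{2d}$, and $N(Az)\le pN(z)$ for all $z$.
\end{lemma}

\begin{proof}
Since $\|B\|\le\beta$, we have
\begin{equation}\label{eq:cross}
2p^2|\langle Ba,b\rangle|\le p\beta\bigl(\|a\|^2+p^2\|b\|^2\bigr).
\end{equation}
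As $p\beta<p^2+\gamma$, the quadratic form is positive definite. Put $c=Ba-\gamma b$. Using first the symmetry of $B$ and then $Ba=c+\gamma b$, we find
\begin{align*}
N(c,a)^2-p^2N(a,b)^2
&=\bigl\langle (p^2+\gamma)(c+p^2b)-2p^2Ba,\;c-p^2b\bigr\rangle\\
&=-(p^2-\gamma)\,\|c-p^2b\|^2\le0.\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Convergence of the discrete MCSD]\label{prop:mcsd}
Let $R_n=R(x_n)$ and let $q$ be admissible. There is a constant $C$ such that, whenever $e_0$ and $r_0$ are small enough,
\begin{equation}\label{eq:rate}
\|e_n\|+\|r_n\|\le Cq^n\bigl(\|e_0\|+\|r_0\|\bigr)\qquad\text{for all }n.
\end{equation}
For Polyak's parameters
\begin{equation}\label{eq:polyak}
\dt=\frac{4}{(\sqrt L+\sqrt\mu)^2},\qquad \gamma=\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^2,
\end{equation}
every $q$ with $1-\frac{2}{1+\sqrt\kappa}<q<1$ is admissible, in particular $q=1-\frac1{1+\sqrt\kappa}$.
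\end{proposition}

\begin{proof}
Choose an admissible $p<q$, let $N$ be its norm, and put $N_n=N(z_n)$. By Lemmas \ref{lem:step} and \ref{lem:energy} and the equivalence of norms, there is a constant $C_1$ such that, for small $N_n$,
\begin{equation}\label{eq:N}
N_{n+1}\le\bigl(p+C_1\|D_n\|+C_1N_n\bigr)N_n .
\end{equation}
Here $\|D_n\|=O(N_n)$ by \eqref{eq:sign}. Hence $N_{n+1}\le qN_n$ when $N_n$ is below a fixed threshold, and \eqref{eq:rate} follows by induction.

Under \eqref{eq:polyak} we have $\dt\mu=(1-\sqrt\gamma)^2$ and $\dt L=(1+\sqrt\gamma)^2$, so $\beta=2\sqrt\gamma$. This is less than $q+\gamma/q$ for every $q>\sqrt\gamma=1-\frac2{1+\sqrt\kappa}$.
\end{proof}

\begin{remark}
In \cite{DS} the errors are measured by $\zeta_n=\Ret_{x^*}^{-1}(x_n)$ and by the parallel transport $\rho_n$ of $r_n$ to $x^*$. We have $\zeta_n=e_n+O(\|e_n\|^2)$ and $\rho_n=r_n+O(\|z_n\|^2)$, and our conditions on $q$ are open. Both propositions therefore hold in those variables too.
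\end{remark}

\begin{remark}
The norm makes the prefactor explicit. Take \eqref{eq:polyak}, $r_0=0$, $q=1-\frac1{1+\sqrt\kappa}$ and $p=\frac12(q+\sqrt\gamma)$. By \eqref{eq:cross}, the ratio of $N(a,b)$ to $\|(a,pb)\|$ lies between $p-\sqrt\gamma$ and $p+\sqrt\gamma$. The quotient of these bounds is $4\sqrt\kappa-3$, so
\[
\|e_n\|\le6\sqrt\kappa\,\Bigl(1-\frac1{1+\sqrt\kappa}\Bigr)^n\|e_0\|.
\]
In \cite{DS} the prefactor is any number above $2C_0$, where $C_0$ is a prefactor for the linear recursion obtained from Gelfand's formula, and the radius of the neighborhood is expressed through unspecified Taylor constants. That form of the estimate also follows. Summing $z_{n+1}-Az_n=O(q^{2n}\|z_0\|^2)$ with Lemma \ref{lem:energy} gives $z_n=A^nz_0+O(q^n\|z_0\|^2)$, so every prefactor above $C_0$ is valid near $x^*$.
\end{remark}

\section{Local convergence with a one-step eigenvector update}\label{sec:onestep}

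We now start from a $k$-reflection $R_0$ at $x_0$ and couple \eqref{eq:scheme} with
\begin{equation}\label{eq:update}
\bar R_n=R_n+\tau\bigl(H(x_n)-R_nH(x_n)R_n\bigr),\qquad
R_{n+1}=\T_n\,\Orth(\bar R_n)\,\T_n^\top .
\end{equation}
The map $\Orth$ acts on $T_{x_n}\M$. It keeps the eigenvectors, and replaces the $k$ smallest eigenvalues by $-1$ and the others by $1$. The Euler schemes of \cite[Section 5]{DS} are the case $\tau=\dt$. A separate step size $\tau>0$ is also considered in \cite{HG}, and it costs nothing here. Put
\[
\sigma=\max\{|1-2\tau\mu|,\,|1-2\tau L|\},
\]
so that $\sigma<1$ exactly when $\tau<1/L$.

\begin{lemma}[One step of the reflection]\label{lem:reflection}
If $R_n$ is a $k$-reflection at $x_n$ and $z_n$ is small, then $R_{n+1}$ is a well-defined $k$-reflection at $x_{n+1}$, and
\[
\|D_{n+1}\|\le\sigma\|D_n\|+O\bigl(\|D_n\|^2+\|z_n\|\bigr).
\]
\end{lemma}

\begin{proof}
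We drop the index $n$, note that $\|D\|\le2$, and write
\[
E=H(x)-RH(x)R,\qquad \omega=\|D\|^2+\|z\|.
\]
Substituting $R=R^*+D$ and $H(x)=H^*+O(\|e\|)$, and using $R^*H^*R^*=H^*$, we get
\[
E=-R^*H^*D-DH^*R^*+O(\omega)=-KD-DK+O(\omega).
\]
The second equality holds because $(I-P^*)D=(P(x)-P^*)R=O(\|e\|)$, and likewise for the transpose. Thus $\|E\|^2=O(\omega)$, and
\[
\bar R-R^*=\tfrac12(I-2\tau K)D+\tfrac12D(I-2\tau K)+O(\omega)
\]
has norm at most $\sigma\|D\|+O(\omega)$ by \eqref{eq:K}.

It remains to show that $\Orth$ and the transport change $\bar R$ by $O(\omega)$. From $R^2=P(x)$ we obtain $RE=RH(x)-H(x)R=-ER$, and therefore
\begin{equation}\label{eq:square}
(R+tE)^2=P(x)+t^2E^2\qquad\text{for all }t\in\R .
\end{equation}
So $R+tE$ has no eigenvalue in $(-1,1)$ on $T_x\M$, and by continuity in $t$ it has exactly $k$ negative ones. Hence $\Orth$ replaces each eigenvalue $\lambda$ of $\bar R$ on $T_x\M$ by its sign, which moves it by
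\[
|\lambda|-1\le\lambda^2-1\le\tau^2\|E\|^2=O(\omega).
\]
Conjugation by the isometry $\T=P(x)+O(\|s\|)$ then produces a $k$-reflection at the next point. It changes the matrix by $O(\|s\|)$, which is $O(\omega)$ by Lemma \ref{lem:step}.
\end{proof}

\begin{proposition}[Convergence of the coupled schemes]\label{prop:onestep}
Let $q$ be admissible, let $0<\tau<1/L$, and let $\max\{q,\sigma\}<\tilde q<1$. There is a norm $W$ on $\R^d\times\R^d\times\R^{d\times d}$ such that, whenever $(x_0,r_0,R_0)$ is close enough to $(x^*,0,R^*)$, the iterates of \eqref{eq:scheme} and \eqref{eq:update} satisfy \eqref{eq:rate} and
\begin{equation}\label{eq:W}
W(e_{n+1},r_{n+1},D_{n+1})\le\tilde q\,W(e_n,r_n,D_n)\qquad\text{for all }n.
\end{equation}
In particular, by \eqref{eq:stable}, the scheme with $\tau=\dt<1/L$ is locally contractive for every $\gamma\in[0,1)$.
\end{proposition}

\begin{proof}
Take $p<q$ and $N_n$ as in the proof of Proposition \ref{prop:mcsd}, and put $\delta_n=\|D_n\|$. Inequality \eqref{eq:N} did not use the exactness of $R_n$. Together with Lemma \ref{lem:reflection}, it gives a constant $C_2>0$ such that, for small $N_n$,
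\[
N_{n+1}\le(p+C_2\delta_n+C_2N_n)\,N_n,\qquad
\delta_{n+1}\le(\sigma+C_2\delta_n)\,\delta_n+C_2N_n .
\]
Let $M=C_2/(\tilde q-q)$ and $W_n=\delta_n+MN_n$, which is a norm of $(e_n,r_n,D_n)$. When $W_n$ is below a fixed threshold, the two brackets are at most $q$ and $\tilde q$, respectively. Then
\[
N_{n+1}\le qN_n,\qquad W_{n+1}\le\tilde q\,\delta_n+(C_2+Mq)N_n=\tilde q\,W_n .
\]
So $W_{n+1}$ is again below the threshold, and induction gives both claims.
\end{proof}

\begin{remark}
In \cite{DS}, local contractivity is expressed by saying that the Jacobian at the fixed point has spectral radius less than one. This is contained in \eqref{eq:W}. In a local orthonormal frame, the states $(x,r,R)$ form the product of an open subset of $\M$, a vector space and a Grassmannian. The iteration is smooth on this manifold, since $\Orth$ is a matrix sign as in \eqref{eq:sign}. Applying \eqref{eq:W} along curves through the fixed point shows that the Jacobian has $W$-norm at most $\tilde q$. For $\gamma=0$, the Jacobian in $(x,R)$ alone is a diagonal block of this block triangular map. If $R$ is allowed to be any symmetric operator near $R^*$, the iteration still takes its values in the state manifold, so the additional eigenvalues are zero.
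\end{remark}

\begin{remark}
The rate $q$ does not depend on $\tau$, even when the reflection converges more slowly than the position. This makes the assertion on the tail rate in \cite[Remark 5.4]{DS} quantitative. For instance, if $\tau=\dt<1/L$ and $\gamma=(1-\sqrt{\dt\mu})^2$, then $\beta=2\sqrt\gamma$, and every $q\in(1-\sqrt{\dt\mu},1)$ is admissible. With \eqref{eq:polyak} and any $\tau<1/L$, one obtains all the accelerated rates of Proposition \ref{prop:mcsd}.
\end{remark}

\begin{remark}
The threshold $1/L$ for $\tau$ cannot be raised. On $\M=\R^2$, take $f(u,v)=\frac L2(v^2-u^2)$ and $x_0=r_0=0$, and write
\[
R_n=S(\varphi_n),\qquad S(\varphi)=\begin{pmatrix}-\cos\varphi&\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}.
\]
Then $\bar R_n=S(\varphi_n)-2\tau L\sin\varphi_n\,S(\varphi_n+\frac\pi2)$, so $\varphi_{n+1}=\varphi_n-\arctan(2\tau L\sin\varphi_n)$. The multiplier at $\varphi=0$ is $1-2\tau L$, and the fixed point repels for $\tau>1/L$.
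\end{remark}

\section{Linear stability of the continuous-time dynamics}\label{sec:flow}

This section proves \cite[Proposition 3.3]{DS}. It is independent of Sections \ref{sec:exact} and \ref{sec:onestep}, and it condenses the triangular argument given there. Extend $P,g,H$ to a neighborhood of $\M$ by \eqref{eq:PgH}, and put $\Gamma(x,w)=G(G^\top G)^{-1}(\partial_wG)^\top$, which is linear in $w$. For $\nu,\gamma_1,\gamma_2>0$, the stabilized MCSD are
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot x&=r-\nu\,G(x)\mathbf C(x),\\
\dot r&=-\gamma_1r-\gamma_2\Bigl(I-2\sum_{j\le k}v_jv_j^\top\Bigr)g(x)-\Gamma(x,\dot x)r,\\
\dot v_i&=-\Bigl(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Bigr)H(x)v_i-\Gamma(x,\dot x)v_i,\qquad 1\le i\le k .
\end{aligned}
\end{equation}

\begin{proposition}[Stable steady states]
Let $x\in\M$, let $H=H(x)$ have the eigenvalues $\lambda_1<\dots<\lambda_k<0<\lambda_{k+1}\le\dots\le\lambda_{d-m}$ on $T_x\M$, and let $v_1,\dots,v_k\in T_x\M$ be unit vectors. Then $(x,r,v_1,\dots,v_k)$ is a linearly stable steady state of \eqref{eq:flow} exactly when $g(x)=0$, $r=0$ and $Hv_i=\lambda_iv_i$ for all $i\le k$.
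\end{proposition}

\begin{proof}
Put $\alpha_i=\langle v_i,Hv_i\rangle$. At a steady state, $r=\dot x=0$. Suppose that $v_1,\dots,v_{i-1}$ are orthonormal eigenvectors, and let $t_j=\langle v_i,v_j\rangle$. Then $\dot v_i=0$ reads
\[
Hv_i=\alpha_iv_i+2\sum_{j<i}\alpha_jt_jv_j .
\]
Pairing with $v_j$ and with $v_i$ gives $\alpha_jt_j=-\alpha_it_j$ and $\sum_{j<i}\alpha_jt_j^2=0$. Hence $\sum_{j<i}\alpha_j^2t_j^2=0$, and all $t_j$ vanish because $\alpha_j\ne0$. By induction the $v_i$ are orthonormal eigenvectors, and $\dot r=0$ then gives $g(x)=0$. Conversely, every such state is steady.

At a steady state the Jacobian is block triangular in the order $(x,r),v_1,\dots,v_k$. The block of $v_i$ is $\alpha_iI-(I-2\sum_{j\le i}v_jv_j^\top)H$. Its eigenvalues are $\alpha_i+\alpha_j$ for $j\le i$, the number $\alpha_i$ on the normal space, and $\alpha_i-\lambda$ for the eigenvalues $\lambda$ of $H$ on $T_x\M\cap\{v_1,\dots,v_i\}^\perp$. These are negative for all $i$ exactly when $\alpha_i=\lambda_i$ for all $i$.

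In that case, since $g'(x)=P(x)g'(x)$, the block of $(x,r)$ is
\[
(\xi,\eta)\mapsto\bigl(\eta-\nu GG^\top\xi,\;-\gamma_1\eta-\gamma_2R(x)g'(x)\xi\bigr).
\]
It preserves $T_x\M\times T_x\M$, where its eigenvalues are the roots of $w^2+\gamma_1w+\gamma_2|\lambda_j|$ and have negative real parts. The induced map on the normal components is triangular, with negative definite diagonal blocks $-\nu GG^\top$ and $-\gamma_1I$. So this block is stable as well.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

The local convergence of the discrete CSD and MCSD reduces to two scalar inequalities, one for the energy of the position and momentum and one for the error of the reflection. In the first, the reflection error perturbs only the contraction factor, which explains why one eigenvector step per iteration loses nothing in the rate. The rule for updating the reflection enters Proposition \ref{prop:onestep} only through Lemma \ref{lem:reflection}, so any eigensolver that satisfies such an estimate with $\sigma<1$ is covered as well. As in \cite{DS}, the results are local and require a nondegenerate saddle. Degenerate saddles, adaptive parameters and global convergence are not addressed.

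\end{document}
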